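# A short convergence proof for optimistic least-squares policy iteration under control-dependent noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When a controller is learned from noisy trajectories, every policy is evaluated with an error. Pang, Cui and Jiang (2022) showed that optimistic least-squares policy iteration nevertheless generates stabilizing gains and ends arbitrarily close to the optimal linear quadratic gain. Their proof rests on an input-to-state stability theorem for inexact policy iteration. This paper gives a proof that needs no such theorem. One step of the algorithm tends to one step of Kleinman's iteration, and only finitely many steps are taken. The setting is the original one: a controllable system, positive definite weights, a stabilizing initial gain, independent square-integrable trials and a rank condition on the data. As in the original proof, the number of trajectories required is random and depends on the conditioning of the data matrices. An example shows that it cannot be deterministic in general. The stability theorem itself is also given a short proof, based on one matrix inequality used twice.

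## 1 Introduction

Policy iteration alternates between evaluating a control policy and improving it. For the continuous-time linear quadratic regulator (LQR), Kleinman (1968) proved that it converges from every stabilizing gain when the evaluations are exact. Evaluations computed from noisy data are not exact. As a model of human motor learning in this situation, Pang et al. (2022) proposed optimistic least-squares policy iteration (O-LSPI). It evaluates a policy by fitting a differential equation to $N$ trajectories and integrating that equation for a finite time $s$. Their main result, Theorem 2 below, states that O-LSPI returns a near-optimal gain when $N$ and $s$ are large.

The original proof bounds the evaluation error and then invokes the robustness theorem of Pang et al. (2021), Theorem 1 below. That theorem is obtained from a local contraction estimate, perturbation bounds for Lyapunov equations, local input-to-state stability, and a separate argument that brings the iterates into the local region. Later analyses use the cost as a Lyapunov function (Cui and Molu 2022; Cui and Jiang 2023). This approach also covers the Newton flow (Cui et al. 2024) and the Gauss–Newton method with a restricted step size (Cui et al. 2025). For discrete-time systems, explicit error bounds are available in Krauth et al. (2019) and, near the optimum, in Rodríguez et al. (2026). One may ask how much of this theory the convergence of O-LSPI requires.

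We show that it requires none of it. The number of iterations in Theorem 2 can be fixed before $N$ and $s$, so it is enough to follow finitely many exact iterates. The closed-form solution of the evaluation equation shows that each step does so. Following exact iterates by induction is a familiar device: Jiang and Jiang (2014) use it for basis-function approximations, and Han and Ji (2026) use it for an initial segment of a finite-horizon scheme. For O-LSPI it can replace the entire robustness analysis. Because Theorem 1 is of independent interest, we also give it a short proof that treats all initial stabilizing gains at once.

Section 2 states the algorithms and the two theorems, proves the deterministic lemmas and presents an example. Section 3 compares the arguments with earlier ones, and Section 4 concludes. The remaining proofs are in the appendices.

## 2 Convergence theory of inexact policy iteration

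### 2.1 Problem formulation

The controlled system is

$$
dx=(Ax+Bu)\,dt+B\sum_{k=1}^q C_ku\,dw_k, \tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the pair $(A,B)$ is controllable, and $w=(w_1,\dots,w_q)$ is a standard Brownian motion. A gain $K$ is *stabilizing* if $A_K=A-BK$ is Hurwitz. We write $\mathbb S^n$ for the real symmetric matrices of order $n$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

The cost is $\int_0^\infty(x^TQx+u^TRu)\,dt$ along the noise-free system, with $Q>0$ and $R>0$. By standard LQR theory (Liberzon 2012, Sect. 6.2), the Riccati equation

$$
\mathcal R(P):=A^TP+PA+Q-PBR^{-1}B^TP=0
$$

has exactly one positive definite solution $P^*$, and the optimal gain $K^*=R^{-1}B^TP^*$ is stabilizing.

For $X\in\mathbb S^n$, put

$$
\mathcal L_KX=-A_K^TX-XA_K,\qquad W_K=Q+K^TRK.
$$

We use the two halves of Lyapunov's theorem.

- **(L1)** If $K$ is stabilizing, then $e^{-t\mathcal L_K}X=e^{A_K^Tt}Xe^{A_Kt}\to0$ and $\mathcal L_K^{-1}=\int_0^\infty e^{-t\mathcal L_K}dt$. In particular, $\mathcal L_KX\ge0$ implies $X\ge0$, and $P_K:=\mathcal L_K^{-1}W_K>0$.
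- **(L2)** If $P>0$ and $\mathcal L_KP>0$, then $K$ is stabilizing.

### 2.2 Policy iteration

In the notation of Pang et al. (2022), let

$$
G(P)=\begin{bmatrix}Q+A^TP+PA&PB\\B^TP&R\end{bmatrix},\qquad
\mathcal H(G,K)=\begin{bmatrix}I&-K^T\end{bmatrix}G\begin{bmatrix}I\\-K\end{bmatrix},
$$

and denote the two lower blocks of $G\in\mathbb S^{n+m}$ by $[G]_{ux}$ and $[G]_{uu}$. Expanding and completing the square gives

$$
\begin{aligned}
\mathcal H(G(P),K)&=W_K-\mathcal L_KP\\
&=\mathcal R(P)+(K-R^{-1}B^TP)^TR\,(K-R^{-1}B^TP).
\end{aligned}\tag{2}
$$

**Algorithm 1 (Kleinman's policy iteration).** Start from a stabilizing $K_1$. For $i\ge1$, set $P_i=P_{K_i}$ and $K_{i+1}=R^{-1}B^TP_i$.

The following result and its proof are classical.

**Lemma 1** (Kleinman 1968). *Every $K_i$ is stabilizing, and $K_i\to K^*$.*

*Proof.* Suppose that $K_i$ is stabilizing. By (2), $\mathcal H(G(P_i),K_{i+1})\le\mathcal H(G(P_i),K_i)=0$, that is, $\mathcal L_{K_{i+1}}P_i\ge W_{K_{i+1}}>0$. Hence $K_{i+1}$ is stabilizing by (L2), and $P_i\ge P_{i+1}>0$ by (L1). Thus $P_i$ has a limit $P\ge0$, and $K_i\to R^{-1}B^TP$. Passing to the limit in $\mathcal H(G(P_i),K_i)=0$ gives $\mathcal R(P)=0$. If $Px=0$, then $x^TQx=x^T\mathcal R(P)x=0$, so $x=0$. Therefore $P>0$ and $P=P^*$. ∎

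### 2.3 Robust policy iteration

This subsection is not used in the proof of Theorem 2.

**Algorithm 2 (Inexact policy iteration).** Start from a stabilizing $\hat K_1$. For $i\ge1$, given an error $\Delta G_i\in\mathbb S^{n+m}$, set

$$
\hat P_i=P_{\hat K_i},\qquad \hat G_i=G(\hat P_i)+\Delta G_i,\qquad \hat K_{i+1}=[\hat G_i]_{uu}^{-1}[\hat G_i]_{ux}.
$$

Let $Y>0$ be the solution of $A_{K^*}Y+YA_{K^*}^T=-I$.

**Lemma 2.** *Let $K$ be stabilizing, and let $K'=R^{-1}B^TP_K+E$, where $E^TRE\le\eta Q$ and $0\le\eta<1$. Then $K'$ is stabilizing, and for every $\kappa>0$ with $2\kappa\|A_{K'}Y\|\le1$,*

$$
(1-\eta)\operatorname{tr}P_{K'}\le(1-\kappa)\operatorname{tr}P_K+\kappa\operatorname{tr}P^*. \tag{3}
$$

*Proof.* Write $P=P_K$. By (2), every gain $J$ satisfies $\mathcal H(G(P),K')\le\mathcal H(G(P),J)+\eta W_{K'}$. Equivalently,

$$
\mathcal L_{K'}P-(1-\eta)W_{K'}\ \ge\ \mathcal L_JP-W_J. \tag{4}
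$$

For $J=K$, the right side vanishes, so $K'$ is stabilizing by (L2). The left side then equals $\mathcal L_{K'}X$ with $X=P-(1-\eta)P_{K'}$, and $X\ge0$ by (L1).

For $J=K^*$, the right side equals $\mathcal L_{K^*}(P-P^*)$. Multiplying (4) by $Y$ and taking traces gives

$$
\operatorname{tr}(P-P^*)\le\operatorname{tr}(Y\mathcal L_{K'}X)=-2\operatorname{tr}(A_{K'}YX)\le\kappa^{-1}\operatorname{tr}X,
$$

which is (3). ∎

Iterating (3) yields the robustness theorem; see Appendix B.

**Theorem 1** (Pang et al. 2021). *Let $\hat K_1$ be stabilizing and let $\epsilon>0$. There are $\delta>0$ and $M_0>0$ such that Algorithm 2 has the following properties whenever $\sup_i\|\Delta G_i\|_F<\delta$.*

*(i) For every $i$, $[\hat G_i]_{uu}$ is invertible, $\hat K_i$ is stabilizing, and $\|\hat K_i\|_F<M_0$.*

*(ii) $\limsup_{i\to\infty}\|\hat K_i-K^*\|_F<\epsilon$.*

*(iii) If $\Delta G_i\to0$, then $\hat K_i\to K^*$.*

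### 2.4 Optimistic least-squares policy iteration

Fix sampling times $t_j=j\Delta t$ for $0\le j\le M$, and let $T=t_M$. A *trial* applies $u=-Kx+y$ to (1) on $[0,T]$, where $y$ is the exploration signal.

We spell out the sampling model behind the expectations and the strong law used by Pang et al. (2022). Each trial is driven by a triple $(x(0),y,w)$. In a filtration for which $w$ is a Brownian motion, $x(0)$ is measurable at time zero and $y$ is progressively measurable, with

$$
\mathbb E\Big[|x(0)|^2+\int_0^T|y|^2dt\Big]<\infty.
$$

Deterministic $x(0)$ and $y$ are allowed. Each iteration has its own i.i.d. sequence of triples, and these sequences are independent. A run with sample size $N$ uses the first $N$ triples of each sequence.

Let $\operatorname{svec}$ list the upper triangle of a symmetric matrix, with the off-diagonal entries multiplied by $\sqrt2$, and let $z=[x^T,u^T]^T$. A trial produces two matrices whose rows, for $0\le j<M$, are respectively

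$$
\int_{t_j}^{t_{j+1}}\operatorname{svec}(zz^T)^Tdt
\qquad\text{and}\qquad
\operatorname{svec}(xx^T)^T\Big|_{t_j}^{t_{j+1}}. \tag{5}
$$

For a fixed gain $K$ in iteration $i$, denote their expectations by $\Phi_i(K)$ and $\Psi_i(K)$. Denote their averages over $N$ trials by $\hat\Phi_{i,N}(K)$ and $\hat\Psi_{i,N}(K)$.

These data serve to estimate the matrix $\Theta$ defined by

$$
\Theta\operatorname{svec}(P)=\operatorname{svec}(\theta(P)),\qquad
\theta(P)=\begin{bmatrix}A^TP+PA&PB\\B^TP&\sum_kC_k^TB^TPBC_k\end{bmatrix}.
$$

For any matrix $\Gamma$ of the same size as $\Theta$, form $G_\Gamma(P)$ from $\operatorname{svec}^{-1}(\Gamma\operatorname{svec}(P))$ by setting the $uu$ block to zero and adding $\operatorname{diag}(Q,R)$. Then $G_\Theta=G$.

**Algorithm 3 (O-LSPI).** Choose a stabilizing $\hat K_1$, integers $N$ and $\bar I$, and a time $s>0$. For $i=1,\dots,\bar I-1$:

1. Run $N$ trials with gain $\hat K_i$ and set $\hat\Theta_i=\hat\Phi_{i,N}(\hat K_i)^\dagger\,\hat\Psi_{i,N}(\hat K_i)$, where $\dagger$ denotes the pseudoinverse.
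2. Integrate $\dot P=\mathcal H(G_{\hat\Theta_i}(P),\hat K_i)$ from $P(0)=0$, and set $\hat G_i=G_{\hat\Theta_i}(P(s))$.
3. Set $\hat K_{i+1}=[\hat G_i]_{uu}^{-1}[\hat G_i]_{ux}$.

The output is $\hat K_{\bar I}$.

The differential equation is affine and $[\hat G_i]_{uu}=R$. Steps 2 and 3 are therefore always well defined, and they amount to a deterministic map

$$
\hat K_{i+1}=F(\hat K_i,\hat\Theta_i,s).
$$

The key observation is that this map tends to Kleinman's step.

**Lemma 3.** *If $K^\circ$ is stabilizing, then $F(K,\Gamma,s)\to R^{-1}B^TP_{K^\circ}$ as $(K,\Gamma,s)\to(K^\circ,\Theta,\infty)$ jointly.*

*Proof.* The equation in Step 2 reads $\dot P=W_K-\hat{\mathcal L}P$. The linear operator $\hat{\mathcal L}$ depends continuously on $(K,\Gamma)$, and by (2) it equals $\mathcal L_{K^\circ}$ at $(K^\circ,\Theta)$. By (L1), choose $\tau>0$ with $\|e^{-\tau\mathcal L_{K^\circ}}\|<1/2$. Near $(K^\circ,\Theta)$, the operator $\hat{\mathcal L}$ is invertible and obeys the same bound, so $\|e^{-s\hat{\mathcal L}}\|\le e^{\tau\|\hat{\mathcal L}\|}2^{-\lfloor s/\tau\rfloor}$. Consequently,

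$$
P(s)=(I-e^{-s\hat{\mathcal L}})\hat{\mathcal L}^{-1}W_K\longrightarrow P_{K^\circ},
$$

and $F(K,\Gamma,s)=R^{-1}[G_\Gamma(P(s))]_{ux}\to R^{-1}B^TP_{K^\circ}$. ∎

The next lemma collects the consequences of Itô's formula and the strong law. It is proved in Appendix C.

**Lemma 4.** *The functions $\Phi_i$ and $\Psi_i$ are continuous, and $\Psi_i(K)=\Phi_i(K)\Theta$. Almost surely, $\hat\Phi_{i,N}\to\Phi_i$ and $\hat\Psi_{i,N}\to\Psi_i$ as $N\to\infty$, uniformly on bounded sets of gains.*

**Assumption 1.** The matrices $\Phi_i(\hat K_i)$, $1\le i<\bar I$, have full column rank.

Equivalently, their smallest singular values are all at least some $\gamma>0$, which we call a *margin*. The main theorem is proved in Appendix A.

**Theorem 2.** *Let $\hat K_1$ be stabilizing and let $\epsilon_1>0$. There are a deterministic integer $\bar I$ and a deterministic $s_0>0$ for which the following statements hold almost surely.*

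*(i) For each $\gamma>0$ there is an integer $N_0$ such that, in every run of Algorithm 3 with $N>N_0$ and $s>s_0$ that satisfies Assumption 1 with margin $\gamma$,*

$$
\hat K_1,\dots,\hat K_{\bar I}\ \text{are stabilizing}\qquad\text{and}\qquad\|\hat K_{\bar I}-K^*\|_F<\epsilon_1. \tag{6}
$$

*(ii) Let $K_i$ be the gains of Algorithm 1 with $K_1=\hat K_1$. If $\Phi_i(K_i)$ has full column rank for $1\le i<\bar I$, then there is an integer $N_0$ such that (6) holds for all $N>N_0$ and $s>s_0$. This applies, in particular, if the rank condition holds at every stabilizing gain.*

**Remark 1.** Part (i) is Theorem 2 of Pang et al. (2022) with the dependence of $N_0$ written out. Their $N_0$ comes from an almost sure limit in which the matrices $\Phi_i(\hat K_i)$ are held fixed, so it depends on the sample point and on those matrices. To recover that statement, take $\gamma=\min_i\sigma_{\min}(\Phi_i(\hat K_i))$. Part (i) also lets the matrices vary with $N$ and $s$. Neither proof provides a single threshold for a family of runs whose margins tend to zero.

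### 2.5 An example: a scalar system

This example shows that the rank condition can hold at every gain, and that even then $N_0$ must be allowed to depend on the sample point. For $b=\pm1$, consider

$$
dx=(-x+bu)\,dt+u\,dw,\qquad x(0)=1,\qquad Q=R=1,\qquad\hat K_1=0.
$$

Here $K^*=b(\sqrt2-1)$, and $K_i=bP_{i-1}$ has the sign of $b$ for $i\ge2$. Take $\Delta t=1$ and $M=3$. Let $y=\sigma_1$ on $[1,2)$, $y=\sigma_2$ on $[2,5/2)$ and $y=0$ elsewhere, where $\sigma_1,\sigma_2$ are fair random signs, independent of each other and of $w$.

Fix $K$ and put $g(t)=\int_0^te^{-(1+bK)\tau}d\tau$. Since $\sigma_j$ is independent of $x(j)$, we have $\mathbb E[\sigma_jx(j+t)]=bg(t)$ during the $j$th pulse. The invertible change of variables $(x,u)\mapsto(x,y)$ shows that $\Phi_i(K)$ has the same rank as the matrix with rows $\mathbb E\int_j^{j+1}(x^2,xy,y^2)\,dt$, namely

$$
\begin{bmatrix}\alpha&0&0\\ \ast&b\int_0^1g&1\\ \ast&b\int_0^{1/2}g&1/2\end{bmatrix},\qquad\alpha>0.
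$$

This matrix is invertible because $g$ is strictly increasing.

Now take $b=1$ and $\epsilon_1=\sqrt2-1$. Suppose that, for some deterministic $\bar I$, $s_0$ and $N_0$, (6) held almost surely for each $N>N_0$ and $s>s_0$. Then $\hat K_{\bar I}>0$ almost surely, and in particular $\bar I\ge2$.

By the Cameron–Martin theorem, the finitely many processes $w(t)-2t$ in a run are independent Brownian motions on $[0,3]$ under an equivalent probability measure. Under that measure, a run with $b=-1$ is a run with $b=1$. Hence $\hat K_{\bar I}>0$ almost surely for $b=-1$ as well. But Remark 2 in Appendix A shows that, for $b=-1$, $\hat K_{\bar I}\to K_{\bar I}<0$ almost surely as $N=s\to\infty$. This is a contradiction.

## 3 Discussion

### 3.1 Convergence without a robustness theorem

The route through Theorem 1 obtains one error tolerance that works for infinitely many iterations, and then uses it for finitely many. Letting the tolerance depend on $\bar I$ removes the need for a contraction rate, an invariant neighborhood of $K^*$ or a bound on accumulated errors. The deterministic argument reduces to Lemmas 1 and 3 and an induction.

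The uniformity in Lemma 4 addresses a point that arises on either route. For $i\ge2$, the gain $\hat K_i$ depends on $N$ and $s$, so the strong law for a fixed gain does not apply directly. A reader who grants the limit (17) of Pang et al. (2022) and their regression identity can omit Appendix C.

### 3.2 Robust policy iteration

The two uses of (4) have separate precedents. The choice $J=K$ gives $P_{K'}\le P_K/(1-\eta)$, and a bound of this form appears in the proof of Lemma 7 in the arXiv version of Pang et al. (2021). Comparing with $K^*$ and pairing with $Y$ is the idea behind gradient dominance (Fazel et al. 2018; Bu et al. 2020). Cui and Molu (2022) obtain a trace contraction for the exact iteration by combining an estimate of this kind with a lower bound on a Lyapunov integral.

In Lemma 2, the error is absorbed into the positive semidefinite matrix $P_K-(1-\eta)P_{K'}$, which is compared directly with $P_K-P^*$. Stability, boundedness and contraction then follow together. No separate integral bound, coercivity lemma or local analysis is needed.

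## 4 Conclusion

Under the rank condition on the data, O-LSPI converges because each of its finitely many steps tends to a step of Kleinman's iteration. This proves the theorem of Pang et al. (2022) without input-to-state stability, with a sample threshold that depends on the sample point and the margin. The robustness theorem, which concerns infinitely many inexact steps, follows from one completion of squares applied at the current gain and at the optimal gain.

## Appendix A Proof of Theorem 2

Run Algorithm 1 from $K_1=\hat K_1$, and use Lemma 1 to fix $\bar I\ge2$ with $\|K_{\bar I}-K^*\|_F<\epsilon_1/2$. Choose $r\in(0,\epsilon_1/2)$ so small that the balls

$$
\mathcal B_i=\{K:\|K-K_i\|_F\le r\},\qquad1\le i\le\bar I,
$$

contain only stabilizing gains. If the hypothesis of (ii) holds, use the continuity of $\Phi_i$ to shrink $r$ and fix $\gamma>0$ with $\sigma_{\min}(\Phi_i(K))\ge\gamma$ for all $K\in\mathcal B_i$ and $i<\bar I$. For both parts, it suffices to show that $\hat K_i\in\mathcal B_i$ for every $i\le\bar I$.

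First regard $s$ and the $\hat\Theta_j$ as free variables. By Lemma 3 and induction on $i$, we have $\hat K_i\to K_i$ as $s\to\infty$ and $\hat\Theta_1,\dots,\hat\Theta_{i-1}\to\Theta$. Hence there are deterministic $s_0,\delta>0$ such that, for each $i\le\bar I$,

$$
s>s_0\ \text{ and }\ \|\hat\Theta_j-\Theta\|<\delta\ \text{ for all }j<i
\quad\Longrightarrow\quad\hat K_i\in\mathcal B_i. \tag{7}
$$

By Lemma 4, almost surely

$$
\rho_N:=\max_{i<\bar I}\ \sup_{K\in\mathcal B_i}\Big(\|\hat\Phi_{i,N}(K)-\Phi_i(K)\|+\|\hat\Psi_{i,N}(K)-\Psi_i(K)\|\Big)\longrightarrow0.
$$

Suppose that $\hat K_i\in\mathcal B_i$ and $\rho_N<\gamma$. In either part, $\sigma_{\min}(\Phi_i(\hat K_i))\ge\gamma$, and therefore $\sigma_{\min}(\hat\Phi_{i,N}(\hat K_i))\ge\gamma-\rho_N>0$. Evaluating all matrices at $\hat K_i$ and using $\Psi_i=\Phi_i\Theta$, we obtain

$$
\|\hat\Theta_i-\Theta\|=\big\|\hat\Phi_{i,N}^\dagger(\hat\Psi_{i,N}-\hat\Phi_{i,N}\Theta)\big\|\le\frac{(1+\|\Theta\|)\rho_N}{\gamma-\rho_N}. \tag{8}
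$$

Choose $N_0$ so that, for all $N>N_0$, we have $\rho_N<\gamma$ and the right side of (8) is less than $\delta$. This choice does not involve $s$. Starting from $\hat K_1\in\mathcal B_1$ and applying (8) and (7) alternately gives $\hat K_i\in\mathcal B_i$ for all $i\le\bar I$. ∎

**Remark 2.** The proof that $\hat K_i\in\mathcal B_i$ works for any fixed $\bar I\ge2$ and any sufficiently small $r$. Thus, whenever $\Phi_i(K_i)$ has full column rank for all $i<\bar I$, we have $\hat K_{\bar I}\to K_{\bar I}$ almost surely as $N,s\to\infty$.

## Appendix B Proof of Theorem 1

For every stabilizing $K$, (2) gives $\mathcal L_K(P_K-P^*)=\mathcal H(G(P^*),K)\ge0$, so $P_K\ge P^*$. Put

$$
c=2\operatorname{tr}\hat P_1\ge2\operatorname{tr}P^*,\qquad\lambda=\lambda_{\min}(R),\qquad\beta=\|R^{-1}B^T\|,\qquad d_i=\|\Delta G_i\|_F.
$$

We show by induction that, for small $\delta$, each $\hat K_i$ is stabilizing and $\operatorname{tr}\hat P_i\le c$. This is true for $i=1$. Assume it for $i$, and let $\delta\le\lambda/2$. Then $[\hat G_i]_{uu}=R+[\Delta G_i]_{uu}$ has an inverse of norm at most $2/\lambda$, and

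$$
E_i:=\hat K_{i+1}-R^{-1}B^T\hat P_i=[\hat G_i]_{uu}^{-1}\big([\Delta G_i]_{ux}-[\Delta G_i]_{uu}R^{-1}B^T\hat P_i\big).
$$

Hence $\|E_i\|_F\le ad_i$ with $a=2(1+\beta c)/\lambda$, and $\|\hat K_{i+1}\|_F\le1+2\beta c$.

Fix $\kappa\in(0,1]$ such that $2\kappa\|A_KY\|\le1$ whenever $\|K\|_F\le1+2\beta c$. Set $\mu=a^2\|R\|/\lambda_{\min}(Q)$, and require also that $\mu\delta^2\le\kappa/2$. None of these constants depends on $i$. Lemma 2 with $\eta=\mu d_i^2\le\kappa/2$ shows that $\hat K_{i+1}$ is stabilizing and that

$$
(1-\mu d_i^2)\operatorname{tr}\hat P_{i+1}\le(1-\kappa)\operatorname{tr}\hat P_i+\kappa\operatorname{tr}P^*\le(1-\kappa/2)c. \tag{9}
$$

Thus $\operatorname{tr}\hat P_{i+1}\le c$. This closes the induction and proves (i), with any $M_0>\max\{\|\hat K_1\|_F,\,1+2\beta c\}$.

Let $e_i=\operatorname{tr}(\hat P_i-P^*)$ and $d=\limsup_id_i$. The first inequality in (9) gives

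$$
e_{i+1}\le(1-\kappa)e_i+\mu c\,d_i^2.
$$

Since $e_i$ is bounded, $\limsup_ie_i\le\mu c\,d^2/\kappa$. Moreover, $\hat K_{i+1}-K^*=R^{-1}B^T(\hat P_i-P^*)+E_i$ and $\|\hat P_i-P^*\|_F\le e_i$. Therefore

$$
\limsup_{i\to\infty}\|\hat K_i-K^*\|_F\le ad+\frac{\beta\mu c}{\kappa}d^2.
$$

As $d\le\delta$, decreasing $\delta$ if necessary gives (ii). The case $d=0$ gives (iii). ∎

## Appendix C Proof of Lemma 4

We first check, by the usual Picard iteration, that a trial depends continuously on the gain. Let $p_0=1$, and let $p_1,\dots,p_{mn}$ be the entries of $K$. With $u=-Kx+y$, equation (1) becomes

$$
x=v+\sum_{a=0}^{mn}p_a\mathcal T_ax,\qquad
v(t)=x(0)+\int_0^tBy\,d\tau+\sum_k\int_0^tBC_ky\,dw_k.
$$

Here each $\mathcal T_a\xi$ is a sum of integrals of constant matrices times $\xi$, taken against $d\tau$ and the $dw_k$.

Write $\|\xi\|_*^2=\mathbb E\sup_{t\le T}|\xi(t)|^2$. Doob's inequality and the Itô isometry give $\|v\|_*<\infty$ and, for some constant $C$,

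$$
\mathbb E\sup_{\tau\le t}|\mathcal T_a\xi(\tau)|^2\le C\int_0^t\mathbb E|\xi(\tau)|^2d\tau,\qquad t\le T.
$$

By iteration, $\|\mathcal T_{a_1}\cdots\mathcal T_{a_j}v\|_*\le(CT)^{j/2}\|v\|_*/\sqrt{j!}$. Fix an integer $\ell\ge1$. For $t\le T$ and $\|K\|_F\le\ell$, the Picard series

$$
x=\sum_{j\ge0}\ \sum_{a_1,\dots,a_j}p_{a_1}\cdots p_{a_j}\,\mathcal T_{a_1}\cdots\mathcal T_{a_j}v
$$

is dominated term by term by $S=\sum_j\ell^j\sum_{a_1,\dots,a_j}\sup_{t\le T}|\mathcal T_{a_1}\cdots\mathcal T_{a_j}v(t)|$, and

$$
(\mathbb ES^2)^{1/2}\le\|v\|_*\sum_{j\ge0}\frac{\big(\ell(mn+1)\sqrt{CT}\big)^j}{\sqrt{j!}}<\infty.
$$

Thus the solution is almost surely continuous in $(t,K)$ and bounded by $S$. The same series gives the solution when $K$ is determined by earlier iterations, since the $p_a$ can then still be taken outside the stochastic integrals.

It follows that the matrices (5) are continuous in $K$. On $\|K\|_F\le\ell$, they are bounded by a constant times the integrable variable $S^2+\int_0^T|y|^2dt$. Their expectations are continuous by dominated convergence.

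The uniform strong law (Jennrich 1969, Theorem 2) states that if $f_1,f_2,\dots$ are i.i.d. random continuous functions on a compact subset of a Euclidean space and $\mathbb E\sup|f_1|<\infty$, then $N^{-1}\sum_{l\le N}f_l\to\mathbb Ef_1$ uniformly, almost surely. Applying it to the entries of (5), for each $i$ and $\ell$, proves the convergence assertion.

Finally, for $P\in\mathbb S^n$, Itô's formula gives

$$
d(x^TPx)=z^T\theta(P)z\,dt+2\sum_kx^TPBC_ku\,dw_k.
$$

The stochastic integrals have mean zero by the Burkholder–Davis–Gundy inequality, because

$$
\mathbb E\Big(\int_0^T|x|^2|u|^2dt\Big)^{1/2}\le\|x\|_*\Big(\mathbb E\int_0^T|u|^2dt\Big)^{1/2}<\infty.
$$

Integrating over each $[t_j,t_{j+1}]$ and taking expectations yields $\Psi_i(K)\operatorname{svec}(P)=\Phi_i(K)\Theta\operatorname{svec}(P)$ for every $P$. Hence $\Psi_i(K)=\Phi_i(K)\Theta$. ∎
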